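\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\At}{\mathit{At}}
\newcommand{\Prog}{\mathit{Prog}}
\newcommand{\Pish}{\Pi_{\mathit{sh}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ND}{\mathcal{N}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Limits of Head-Elementary-Loop-Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gebser, Lee and Lierler showed that shifting preserves the stable models of
Head-Elementary-loop-Free (HEF) programs, so that their consistency problem
is in {\sf NP}. In this article, we ask how far this result can be extended
by conditions on individual elementary loops. We consider the classes of
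programs obtained by prescribing which projections a program may have onto
its elementary loops. The prescribed family is assumed to be hereditary, that
is, closed under deleting rules, shortening disjunctive facts, and passing to
smaller elementary loops. We prove a dichotomy for all such classes that
contain the HEF programs: either shifting preserves stable models throughout
the class, or consistency is $\Sigma^P_2$-complete. There is a greatest class
of the first kind, which we describe. In particular, consistency is
$\Sigma^P_2$-complete as soon as the HEF condition may fail on elementary
loops of two atoms. It is also $\Sigma^P_2$-complete for the elementary-loop
analogue of body-cycle-free programs. A second dichotomy covers classes that
need not contain the HEF programs, under a stronger closure assumption. There,
a bound on the size of elementary loops is the only further source of
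tractability, unless ${\sf P}={\sf NP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The theorem of \citet{bd94} on Head-Cycle-Free (HCF) programs explains why
many disjunctive programs are simpler than their syntax suggests. Deciding
whether a disjunctive program has a stable model is $\Sigma^P_2$-complete
\citep{eg95}. But if no loop contains two atoms of a head, then disjunction
can be eliminated by shifting \citep{glpt91}, and the problem is in {\sf NP}.
Building on the elementary loops of \citet{gs05}, \citet{gll11} showed that it
suffices to impose this condition on elementary loops. They called the
resulting programs Head-Elementary-loop-Free (HEF). Recognizing HEF programs
is {\sf coNP}-complete \citep{fp10}, and \citet{jwx15} found a class between
HCF and HEF that can be recognized in polynomial time. \citet{abfp14} gave a
polynomial-time procedure for minimizing models that succeeds on all HEF
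theories and on some others.

The HCF condition tolerates exceptions. Consistency remains in {\sf NP} if the
loops that violate it have bounded size, since stability can be checked one
maximal loop at a time \citep{lrs97}. Programs with few disjunctive rules
\citep{hs14}, or with few atoms that prevent them from being HCF
\citep{ji16}, also admit special methods. Moreover, the HCF condition has a
dual: consistency is in {\sf NP} for body-cycle-free programs \citep{ftw15}.
It is natural to ask whether the HEF condition can be relaxed in similar ways.
Could we allow a few violations in each elementary loop, or violations in
small elementary loops only? Does the step from loops to elementary loops also
work for body-cycle-free programs?

In this article, we answer such questions by a classification. We call the
projection of a program onto one of its non-singleton elementary loops a {\sl
pattern} of the program. Every family of patterns defines a class of programs,
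and the nondisjunctive patterns define the HEF programs. Our main result
concerns the families that contain all nondisjunctive patterns and are {\sl
hereditary}, that is, closed under deleting rules, shortening disjunctive
facts, and passing to smaller elementary loops. For each of them, either
shifting preserves the stable models of all programs in the class, or
stability checking is {\sf coNP}-complete and consistency is
$\Sigma^P_2$-complete. The border is drawn by {\sl critical} patterns, which
contain a disjunctive fact and are elementary by virtue of their
nondisjunctive rules alone. The programs without critical patterns properly
include the HEF programs. A single critical pattern, whatever its size and
structure, is enough to encode all $\Sigma^P_2$ problems. It follows that each
of the three relaxations above leads to $\Sigma^P_2$-completeness.

We also classify families that need not contain all nondisjunctive patterns,
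provided that they are closed under some further operations, among them the
merging of atoms. In this setting there is one more easy case, in which
elementary loops have bounded size.

The closest earlier classification that we know is due to \citet{tru11}. It
concerns classes defined by the numbers of atoms in the parts of a rule.
Such conditions do not refer to recursion, and they express neither the HCF
nor the HEF property. Our reductions are variants of the saturation encoding
of \citet{eg95}. They also use an idea of \citet{fp10}, who keep two atoms out
of large elementary loops by placing each in the bodies of the rules for the
other. The main new step is to make an arbitrary critical pattern play the
role of such a pair of atoms.

The paper is organized as follows. Section~\ref{sec:patterns} introduces
patterns and the classes they define. In Section~\ref{sec:clf}, we show that
shifting is sound in the absence of critical patterns.
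Section~\ref{sec:ext} proves the dichotomy for extensions of the HEF class,
and Section~\ref{sec:minor} proves the second dichotomy.
Section~\ref{sec:conclusion} discusses what remains open.

\section{Patterns of Elementary Loops}\label{sec:patterns}

After recalling the definitions and results that we need from \citet{gll11},
this section makes precise what we mean by a condition on individual
elementary loops.

\subsection{Background}

A {\sl program} is a finite set of rules
\begin{equation}\label{rule}
  A \ar B, F\ ,
\end{equation}
where the {\sl head} $A$ and the {\sl positive body} $B$ are finite sets of
propositional atoms, and $F$ is a finite set of expressions of the form
$\no a$ or $\no\no a$. The head is read as a disjunction, written with
semicolons, and the body as a conjunction. A rule is {\sl nondisjunctive} if
$|A|=1$. It is a {\sl fact} if $B$ and $F$ are empty, and a {\sl disjunctive
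fact} if in addition $|A|\ge 2$. We write $\At(\Pi)$ for the set of atoms
that occur in~$\Pi$.

The reduct $\Pi^X$ consists of $A\ar B$ for all rules~(\ref{rule}) of $\Pi$
with $X\models F$. A set $X$ of atoms is a {\sl stable model} of $\Pi$ if it
is a minimal model of $\Pi^X$. The {\sl shifted variant} $\Pish$ has, in place
of each rule~(\ref{rule}) with $|A|\ge2$, the rules
\[
  a\ar B,\ F,\ \{\no b \mid b\in A\setminus\{a\}\} \qquad (a\in A).
\]

Let $U\subseteq X$. A rule~(\ref{rule}) {\sl externally supports} $U$
w.r.t.~$X$ if
\begin{equation}\label{support}
  X\models B,F\ ,\qquad \emptyset\ne A\cap X\subseteq U\ ,\qquad
  B\cap U=\emptyset\ .
\end{equation}
If no rule of $\Pi$ does so, then $U$ is {\sl unfounded} by $\Pi$ w.r.t.~$X$.

A subset $Z$ of a set $Y$ of atoms is {\sl outbound} in $Y$ for $\Pi$ if some
rule~(\ref{rule}) of $\Pi$ satisfies
\begin{equation}\label{outbound}
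  \emptyset\ne A\cap Y\subseteq Z \qquad\text{and}\qquad
  \emptyset\ne B\cap Y\subseteq Y\setminus Z\ .
\end{equation}
We call such a rule a {\sl witness} for $Z$ in $Y$. A nonempty set
$Y\subseteq\At(\Pi)$ is an {\sl elementary loop} of $\Pi$ if each of its
nonempty proper subsets is outbound in~$Y$. A program is {\sl HEF} if no
elementary loop contains two atoms of one head.

We use the following three results, which are contained in
Theorem$^{\rm d}$~1, Theorem$^{\rm d}$~2 and Proposition$^{\rm d}$~3 of
\citet{gll11}, respectively. The first goes back to \citet{lrs97}.
\begin{itemize}
\item[(E1)] A set $X\subseteq\At(\Pi)$ is a stable model of $\Pi$ iff it is a
  model of $\Pi$ and has no nonempty subset that is unfounded by $\Pi$
  w.r.t.~$X$.
\item[(E2)] Let $Y$ be a minimal nonempty unfounded subset of
  $X\subseteq\At(\Pi)$. Then $Y$ is a singleton or an elementary loop of the
  program $\Pi_{X,Y}$, which consists of the rules of $\Pi$ with
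  $X\models B,F$ and $A\cap X\subseteq Y$. In particular, $Y$ is an
  elementary loop of~$\Pi$.
\item[(E3)] Every nonempty set $Y\subseteq\At(\Pi)$ contains an elementary
  loop of $\Pi$ (possibly $Y$ itself) that is not outbound in $Y$ for~$\Pi$.
\end{itemize}

{\sl Stability checking} is the problem of deciding whether a given set is a
stable model of a given program. {\sl Consistency} is the problem of deciding
whether a given program has a stable model. These problems are in {\sf coNP}
and in $\Sigma^P_2$, respectively. We call a class of programs {\sl easy} if
some polynomial-time algorithm checks stability correctly for all programs in
the class, in which case consistency is in {\sf NP}. We call it {\sl hard} if
stability checking is {\sf coNP}-complete and consistency is
$\Sigma^P_2$-complete, by polynomial-time reductions that produce only
programs in the class. Thus the cost of recognizing the class plays no role.

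\subsection{Classes Defined by Patterns}

The {\sl projection} of a program $\Pi$ onto a set $Y$ of atoms is
\[
  \Pi|Y=\{\,A\cap Y\ar B\cap Y \ \mid\ (A\ar B,F)\in\Pi,\
          A\cap Y\ne\emptyset\,\}\ .
\]
This is the projection used by \citet{fp10}, except that we keep the rules
whose bodies become empty. For $Z\subseteq Y$, we have $(\Pi|Y)|Z=\Pi|Z$. In
view of~(\ref{outbound}), whether a set $Y$ of two or more atoms is an
elementary loop of $\Pi$ depends only on those rules of $\Pi|Y$ that are not
facts.

\begin{definition}
A {\sl pattern} is a program $P$ without negation and without empty heads such
that $|\At(P)|\ge 2$ and $\At(P)$ is an elementary loop of~$P$. The {\sl
patterns of} a program $\Pi$ are its projections onto its non-singleton
elementary loops. A {\sl family} is a set $\C$ of patterns that is closed
under renaming atoms. By $\Prog(\C)$ we denote the class of programs all of
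whose patterns belong to~$\C$.
\end{definition}

For instance, let $\ND$ be the family of patterns that have only
nondisjunctive rules. Then $\Prog(\ND)$ is the class of HEF programs. The
standard example of a program for which shifting fails is the following
pattern~$D$:
\[
  p\ar q\qquad\qquad q\ar p\qquad\qquad p\ ;\ q\ar\ .
\]
Adding the renamings of $D$ to $\ND$ yields the programs that may violate the
HEF condition, but only on elementary loops of this one shape.

\begin{definition}
A {\sl simplification} of a pattern is a program obtained from it by deleting
any number of rules and by repeatedly deleting an atom from a disjunctive
fact. A family $\C$ is {\sl hereditary} if $\Prog(\C)$ contains all
simplifications of all members of~$\C$.
\end{definition}

Every pattern counts as a simplification of itself, so that a hereditary
family is also closed under projecting onto smaller non-singleton elementary
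loops. Both families above are hereditary. So are the families defined by a
bound on the number of atoms, on the number of rules with two or more head
atoms, or on the sizes of heads or bodies. Unions and intersections of
hereditary families are hereditary.

The following proposition records two consequences of the definition of an
elementary loop. Part~(b) is from \citet[Theorem~2]{fp10}.

\begin{prop}\label{prop:basic}
Let $P$ be a pattern, and let $a\in\At(P)$.
\begin{itemize}
\item[(a)] If $P\in\ND$, then $\At(P)$ can be listed as $w_1,\dots,w_n$ so
  that $w_1=a$ and, for each $i>1$, $P$ contains a rule $w_i\ar B$ with
  $\emptyset\ne B\subseteq\{w_1,\dots,w_{i-1}\}$.
\item[(b)] $P$ contains a rule whose body is $\{a\}$ and whose head does not
  contain~$a$.
\end{itemize}
\end{prop}

\begin{proof}
For (a), once $w_1,\dots,w_{i-1}$ have been chosen, take a witness for the set
of remaining atoms in $\At(P)$, and let $w_i$ be its head atom. For (b), take
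a witness for $\At(P)\setminus\{a\}$.
\end{proof}

\section{Critical-Loop-Free Programs}\label{sec:clf}

Not every violation of the HEF condition is an obstacle to shifting. In this
section, we single out the violations that can be.

\begin{definition}
A pattern $P$ is {\sl critical} if
\begin{itemize}
\item $P$ contains a disjunctive fact, and
\item $\At(P)$ is an elementary loop of the set of nondisjunctive rules
  of~$P$.
\end{itemize}
A program is {\sl Critical-Loop-Free} ({\sl CLF}) if none of its patterns is
critical.
\end{definition}

For instance, $D$ is critical. Every HEF program is CLF, but the converse does
not hold. Consider the program
\[
  p\ar q\qquad\quad q\ar r,\no s\qquad\quad r\ar p\qquad\quad
  p\ ;\ q\ar r\ .
\]
Its non-singleton elementary loops are $\{p,r\}$ and $\{p,q,r\}$. The second
one shows that the program is not HEF. Neither projection contains a
disjunctive fact, so the program is CLF.

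The following theorem extends Theorem~5 of \citet{gll11}, and its proof
rests on the same relationship between elementary loops and minimal unfounded
sets.

\begin{thm}\label{thm:shift}
For any CLF program $\Pi$, the programs $\Pi$ and $\Pish$ have the same stable
models.
\end{thm}

\begin{proof}
The two programs have the same atoms and the same models. For $U\subseteq X$,
some rule of $\Pish$ externally supports $U$ w.r.t.~$X$ iff some rule of $\Pi$
satisfies both (\ref{support}) and $|A\cap X|=1$. By (E1), every stable model
of $\Pish$ is therefore a stable model of~$\Pi$.

Assume that $X$ is a stable model of $\Pi$ but not of $\Pish$. Let $Y$ be a
minimal nonempty subset of $X$ that is unfounded by $\Pish$ w.r.t.~$X$. Some
rule~(\ref{rule}) of $\Pi$ externally supports $Y$, and it must have
$|A\cap X|\ge2$. Its projection onto $Y$ is a disjunctive fact. In particular,
$|Y|\ge2$.

Let $Z$ be a nonempty proper subset of $Y$. By the minimality of $Y$, there
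are a rule~(\ref{rule}) of $\Pi$ and an atom $a\in Z$ such that
$X\models B,F$, $A\cap X=\{a\}$, and $B\cap Z=\emptyset$. Since $Y$ is
unfounded by $\Pish$, we have $B\cap Y\ne\emptyset$. Hence the projection
$a\ar B\cap Y$ is a nondisjunctive witness for $Z$ in $Y$. This shows that
$\Pi|Y$ is a critical pattern of $\Pi$, a contradiction.
\end{proof}

The reducts of $\Pish$ are Horn programs, so the class of CLF programs is
easy. It is also one of the classes that we set out to classify.

\begin{prop}\label{prop:clf}
Let $\C^*$ be the family of patterns that are CLF. Then $\C^*$ is hereditary,
$\ND\subseteq\C^*$, and $\Prog(\C^*)$ is the class of CLF programs.
\end{prop}

\begin{proof}
Let $Q$ be a simplification of a pattern $P$. Each rule of $Q|Z$ that is not a
fact belongs to $P|Z$, and if $Q|Z$ contains a disjunctive fact, then so does
$P|Z$. Hence, if $Q$ has a critical pattern, then so has $P$. For any program
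$\Pi$, the patterns of a pattern of $\Pi$ are patterns of $\Pi$, and each
pattern is a pattern of itself. Hence $\Pi$ is CLF iff all its patterns are
CLF. These two observations give the first and the third claim. The second is
clear.
\end{proof}

\section{Extensions of HEF Programs}\label{sec:ext}

This section shows that Theorem~\ref{thm:shift} is the best possible result
of its kind, even if methods other than shifting are allowed.

\begin{thm}\label{thm:main}
For any hereditary family $\C$ such that $\ND\subseteq\C$, the following
conditions are equivalent:
\begin{itemize}
\item[(a)] $\C$ contains no critical pattern;
\item[(b)] every program in $\Prog(\C)$ is CLF;
\item[(c)] every program in $\Prog(\C)$ has the same stable models as its
  shifted variant.
\end{itemize}
If these conditions hold, then $\Prog(\C)$ is easy. Otherwise, it is hard.
\end{thm}

Theorem~\ref{thm:main} cannot be obtained by examining finitely many critical
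patterns. For any $n\ge2$, the cycle $a_1\ar a_2$, \dots, $a_{n-1}\ar a_n$,
$a_n\ar a_1$ together with the fact $a_1;a_2\ar$ is critical, and adding its
renamings to $\ND$ gives a hereditary family with no other critical pattern.
We therefore need a reduction that works with whichever critical pattern is
available, and that creates no disjunctive patterns outside~$\C$.

\subsection{Gadgets}

We first bring a critical pattern into a convenient form. A {\sl gadget} is a
triple $(G,u,v)$, where $G\in\ND$ contains no facts, $u$ and $v$ are distinct
atoms of $G$, and exactly one rule of $G$ has the head~$u$.

\begin{prop}\label{prop:gadget}
For any hereditary family $\C$ that contains a critical pattern, there is a
gadget $(G,u,v)$ such that $G\cup\{u;v\ar\}$ belongs to $\Prog(\C)$.
\end{prop}

\begin{proof}
Let $P\in\C$ be critical, let $W=\At(P)$, and let $u$, $v$ be distinct atoms
of a disjunctive fact of $P$. The nondisjunctive rules of $P$ with nonempty
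bodies form a pattern $Q\in\ND$ with $\At(Q)=W$. Apply
Proposition~\ref{prop:basic}~(a) to $Q$ twice, to obtain a list that starts
with $u$ and a list that starts with $v$. In each list, choose one rule as in
that proposition for every atom but the first. Let $Q'$ consist of the chosen
rules. Then $\At(Q')=W$, and exactly one rule of $Q'$ has the head $u$, namely
the one chosen in the second list.

Every nonempty set $Z\subseteq W$ that omits $u$ or $v$ is outbound in $W$ for
$Q'$. Indeed, take the list that starts with an omitted atom. The rule chosen
for the first member of $Z$ in that list is a witness for~$Z$.

By (E3), some elementary loop $V$ of $Q'$ is not outbound in $W$ for $Q'$. By
the previous paragraph, $u,v\in V$. Let $G=Q'|V$. Then $G\in\ND$, and exactly
one rule of $G$ has the head $u$. A rule of $Q'$ whose projection onto $V$ is
a fact would be a witness for $V$ in $W$, so $G$ has no facts. Finally,
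$G\cup\{u;v\ar\}$ is the projection onto $V$ of $Q'\cup\{u;v\ar\}$, which is a
simplification of $P$. All its patterns are thus patterns of this
simplification, and they belong to~$\C$.
\end{proof}

For a gadget $(G,u,v)$, we write $V$ for $\At(G)$, $R$ for $V\setminus\{u\}$,
and $u\ar H$ for the rule with the head $u$. Since $\{u\}$ is outbound in $V$,
we have $\emptyset\ne H\subseteq R$. Since $V$ is an elementary loop of $G$,
we also have the following property.
\begin{itemize}
\item[($*$)] If $S\subseteq V$ is nonempty and the body of each rule of $G$
  with its head in $S$ meets $S$, then $S=V$.
\end{itemize}

\subsection{Encoding Quantified Formulas}\label{ssec:qbf}

Let $\varphi$ be a conjunction of clauses $E_j\lor L_j$ ($1\le j\le m$), where
$E_j$ is a set of literals over the variables $x_1,x_2,\dots$ and $L_j$ is a
nonempty set of literals over the variables $y_1,y_2,\dots$. Deciding whether
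$\exists\vec x\,\forall\vec y\,\neg\varphi$ is true is $\Sigma^P_2$-complete
\citep{sto76}. If there are no $x$-variables, it is {\sf coNP}-complete. The
requirement $L_j\ne\emptyset$ is harmless, since a clause $E$ can be replaced
by $E\lor y_1$ and $E\lor\neg y_1$.

Let $\sigma$ be an assignment to the $x$-variables. We say that $j$ is {\sl
open} under $\sigma$ if $\sigma$ satisfies no literal of $E_j$. Thus
$\exists\vec x\,\forall\vec y\,\neg\varphi$ is true iff, for some $\sigma$,
the clauses $L_j$ with open $j$ are jointly unsatisfiable.

For each $x$-variable $x$, we use two atoms $x$ and $\bar x$. Let $F_j$
consist of $\no x$ for all $x\in E_j$ and of $\no\bar x$ for all
$\neg x\in E_j$. A {\sl core} is a program $\Gamma$ in which every head is
nonempty, every set $F$ is empty or one of the $F_j$, and the atoms $x$,
$\bar x$ occur in no head and in no positive body. Let $N$ be the set of atoms
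in the heads and positive bodies of $\Gamma$. The program $\Gamma^+$ is
obtained from $\Gamma$ by adding
\[
  x\ar\no\bar x\qquad\qquad \bar x\ar\no x\qquad\qquad \ar\no a
\]
for all $x$-variables $x$ and all $a\in N$. Let $X_\sigma$ consist of $N$, of
the atoms $x$ that are true under $\sigma$, and of the atoms $\bar x$ such
that $x$ is false under $\sigma$. Then $X_\sigma\models F_j$ iff $j$ is open.
We say that $U\subseteq N$ is {\sl $\sigma$-closed} if $B\cap U\ne\emptyset$
for every rule~(\ref{rule}) of $\Gamma$ with $A\subseteq U$ and
$X_\sigma\models F$.

\begin{prop}\label{prop:core}
For any core $\Gamma$, the programs $\Gamma$ and $\Gamma^+$ have the same
patterns. The stable models of $\Gamma^+$ are the sets $X_\sigma$ such that no
nonempty set is $\sigma$-closed.
\end{prop}

\begin{proof}
The atoms $x$ and $\bar x$ occur in no positive body, so they belong to no
non-singleton elementary loop. The added rules have no head atoms in $N$. This
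proves the first claim.

Every model of $\Gamma^+$ contains $N$ and at least one of $x$, $\bar x$. If it
contains both, then $\{x\}$ is unfounded. Hence every stable model has the
form $X_\sigma$. Conversely, each $X_\sigma$ is a model of $\Gamma^+$. A
subset of $X_\sigma$ that contains $x$ or $\bar x$ is externally supported by
the rule for that atom. Since the heads and positive bodies of $\Gamma$ are
contained in $X_\sigma$, a subset of $N$ is unfounded iff it is
$\sigma$-closed. The second claim now follows from~(E1).
\end{proof}

We say that a core {\sl encodes} $\varphi$ if, for every $\sigma$, there is a
nonempty $\sigma$-closed set iff the clauses $L_j$ with open $j$ are jointly
satisfiable. In this case, $\Gamma^+$ is consistent iff
$\exists\vec x\,\forall\vec y\,\neg\varphi$ is true. If there are no
$x$-variables, then $N$ is a stable model of $\Gamma^+$ iff $\varphi$ is
unsatisfiable. To show that $\Prog(\C)$ is hard, it therefore suffices to
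construct, in polynomial time, a core in $\Prog(\C)$ that encodes~$\varphi$.

\subsection{Hardness from an Arbitrary Gadget}\label{ssec:hard}

Fix a gadget $(G,u,v)$. For each variable $y_i$, we take a fresh copy of $V$,
and we write $a_i$ and $S_i$ for the copies of an atom $a\in V$ and of a set
$S\subseteq V$. We also use new atoms $h$, $s_i$, $t_i$, and $o_{j,\ell}$ for
$\ell\in L_j$. Let $O_j=\{o_{j,\ell}\mid\ell\in L_j\}$. The core
$\Gamma_G(\varphi)$ consists of the following rules, for all $i$ and~$j$:
\begin{align}
  u_i &\ar H_i,\ s_i \label{g1}\\
  a_i &\ar B_i,\ t_i
     &&\text{for $(a\ar B)\in G$ with $a\ne u$, $u\in B$} \label{g2}\\
  a_i &\ar B_i
     &&\text{for $(a\ar B)\in G$ with $a\ne u$, $u\notin B$} \label{g3}\\
  u_i\ ;\ v_i &\ar \label{g4}\\
  s_i &\ar h\qquad\quad t_i\ar h \label{g5}\\
  o_{j,y_i} &\ar u_i &&\text{if $y_i\in L_j$} \label{g6}\\
  o_{j,\neg y_i} &\ar H_i &&\text{if $\neg y_i\in L_j$} \label{g7}\\
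  h &\ar O_j,\ F_j\ . \label{g8}
\end{align}
Informally, each copy of $G$ is cut into the two parts $\{u_i\}$ and $R_i$,
which represent the two truth values of $y_i$. Either part alone depends on
$h$, through $s_i$ or $t_i$. The next proposition shows that an elementary
loop that contains both $u_i$ and $v_i$ cannot leave the copy.

\begin{prop}\label{prop:confined}
Every elementary loop of $\Gamma_G(\varphi)$ that contains both $u_i$ and
$v_i$ is a subset of $V_i$. Consequently, every pattern of $\Gamma_G(\varphi)$
belongs to $\ND$ or is a renaming of a pattern of $G\cup\{u;v\ar\}$.
\end{prop}

\begin{proof}
Let $Y$ be an elementary loop with $u_i,v_i\in Y$. For the sake of
contradiction, assume that $Y\not\subseteq V_i$. Then there is a witness for
$Y\cap V_i$ in $Y$. It has a head atom in $V_i$ and a positive body atom
outside $V_i$, so it is of the form (\ref{g1}) or~(\ref{g2}). Its body is
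disjoint from $Y\cap V_i$, whereas the body of~(\ref{g2}) contains $u_i$.
Hence the witness is~(\ref{g1}), and
\begin{equation}\label{miss}
  H_i\cap Y=\emptyset\ .
\end{equation}

The set $Y\setminus R_i$ contains $u_i$ but not $v_i$, so it also has a
witness in $Y$. This witness has a head atom outside $R_i$, and its body meets
$Y\cap R_i$. The only rules with a head atom outside $R_i$ and a body atom in
$R_i$ are (\ref{g1}) and~(\ref{g7}), and their bodies meet $R_i$ exactly in
$H_i$. This contradicts~(\ref{miss}).

For the second claim, note that the rules~(\ref{g4}) are the only ones with
more than one head atom, and that $\Gamma_G(\varphi)|V_i$ is a renaming of
$G\cup\{u;v\ar\}$.
\end{proof}

\begin{prop}\label{prop:encodes}
The core $\Gamma_G(\varphi)$ encodes $\varphi$.
\end{prop}

\begin{proof}
Fix $\sigma$.

\medskip\noindent
{\sl From assignments to closed sets:}
Assume that $\tau$ satisfies $L_j$ for all open $j$. Let $U$ consist of
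\begin{itemize}
\item $h$ and all atoms $o_{j,\ell}$ such that $\tau$ satisfies $\ell$,
\item $u_i$ and $s_i$ for each $y_i$ that is true under $\tau$, and
\item $t_i$ and the atoms of $R_i$ for each $y_i$ that is false under $\tau$.
\end{itemize}
No head of a rule~(\ref{g4}) is contained in $U$. Consider any other rule with
its head in $U$. The bodies of (\ref{g1}), (\ref{g2}), (\ref{g5}) and
(\ref{g6}) meet $U$ in $s_i$, $t_i$, $h$ and $u_i$, respectively. For
(\ref{g3}) and~(\ref{g7}), the variable $y_i$ is false, and the body is a
nonempty subset of $R_i\subseteq U$. For (\ref{g8}) with $j$ open, $O_j$ meets
$U$ because $\tau$ satisfies $L_j$. Thus $U$ is $\sigma$-closed.

\medskip\noindent
{\sl From closed sets to assignments:}
Assume that $U$ is nonempty and $\sigma$-closed. By~(\ref{g4}),
\begin{equation}\label{nand}
  \{u_i,v_i\}\not\subseteq U\quad\text{for all $i$.}
\end{equation}
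We first show that $h\in U$. Otherwise, by~(\ref{g5}), $U$ contains no $s_i$
and no $t_i$. By (\ref{g1})--(\ref{g3}) and~($*$), each set $U\cap V_i$ is then
empty or equal to $V_i$, and (\ref{nand}) excludes the latter. By (\ref{g6})
and~(\ref{g7}), $U$ contains no atom $o_{j,\ell}$ either. So $U$ is empty, a
contradiction.

Let $\tau$ make $y_i$ true iff $u_i\in U$, and let $j$ be open.
By~(\ref{g8}), $U$ contains some $o_{j,\ell}$. If $\ell$ is $y_i$, then $\tau$
satisfies $\ell$ by~(\ref{g6}). If $\ell$ is $\neg y_i$, then $U$ meets $H_i$
by~(\ref{g7}). In this case, consider
\[
  S=\{a\in V\mid a_i\in U\}\cup\{u\}\ .
\]
The body $H$ of the only rule for $u$ meets $S$. For a rule $a\ar B$ of $G$
with $a\in S\setminus\{u\}$, either $u\in B$, or $B_i$ meets $U$
by~(\ref{g3}). In both cases, $B$ meets $S$. By~($*$), $S=V$, so that
$v_i\in U$. From~(\ref{nand}), we conclude that $u_i\notin U$, so $\tau$ again
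satisfies~$\ell$.
\end{proof}

We can now prove the dichotomy.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (a) implies (b) by definition. By Theorem~\ref{thm:shift}, (b)
implies (c), and (c) implies that $\Prog(\C)$ is easy.

Assume that (a) fails, and take a gadget as in
Proposition~\ref{prop:gadget}. The program $G\cup\{u;v\ar\}$ belongs to
$\Prog(\C)$. By ($*$) and (E1), $V$ is a stable model of this program. But $V$
is unfounded w.r.t.~$V$ by the shifted variant, since $G$ has no facts. So (c)
fails, and the three conditions are equivalent. Furthermore, since the gadget
is fixed, $\Gamma_G(\varphi)$ can be constructed in polynomial time. It belongs
to $\Prog(\C)$ by Proposition~\ref{prop:confined}, and it encodes $\varphi$ by
Proposition~\ref{prop:encodes}. Hence $\Prog(\C)$ is hard.
\end{proof}

Together with Proposition~\ref{prop:clf}, this gives the following corollary.

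\begin{cor}\label{cor:greatest}
Among the classes that contain the HEF programs and are defined by hereditary
families, the CLF programs form the greatest one on which shifting preserves
stable models. Unless ${\sf P}={\sf NP}$, they also form the greatest easy
one.
\end{cor}

\subsection{Comparison with Conditions on Loops}

Already the smallest gadget shows that conditions on elementary loops behave
differently from conditions on loops.

\begin{cor}\label{cor:two}
The class of programs that satisfy both of the following conditions is hard:
\begin{itemize}
\item[(a)] if an elementary loop contains two atoms of one head, then the
  projection onto it is a renaming of~$D$;
\item[(b)] no elementary loop contains two atoms of one positive body.
\end{itemize}
\end{cor}

\begin{proof}
Take $G=\{u\ar v,\ v\ar u\}$. By Propositions~\ref{prop:core}
and~\ref{prop:confined}, $\Gamma_G(\varphi)^+$ satisfies~(a). Its positive
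bodies with two or more atoms are among the sets $\{v_i,s_i\}$, $\{u_i,t_i\}$
and $O_j$. Each of the atoms $s_i$, $t_i$ and $o_{j,\ell}$ occurs in only one
positive body. By Proposition~\ref{prop:basic}~(b), an elementary loop that
contains such an atom contains no other atom of that body. This proves~(b),
and hardness follows from Proposition~\ref{prop:encodes}.
\end{proof}

If ``elementary loop'' is replaced by ``loop,'' then each of the two conditions
alone puts consistency into {\sf NP}. Under (a), every maximal loop would have
two atoms or would meet every head at most once, and maximal loops can be
checked separately \citep{lrs97}. Under (b), the program would be
body-cycle-free \citep[Theorem~3]{ftw15}.

Corollary~\ref{cor:two} tells us that the HEF condition does not tolerate even
one disjunctive rule per pattern. It also tells us that the duality between
head-cycle-free and body-cycle-free programs is lost at the level of
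elementary loops, unless the polynomial hierarchy collapses. This is so
although, by~(\ref{outbound}), exchanging heads and positive bodies does not
change the elementary loops of a program.

\section{Minor-Closed Families}\label{sec:minor}

The reduction in Section~\ref{ssec:hard} uses nondisjunctive patterns freely.
In this section, we drop the assumption $\ND\subseteq\C$ in exchange for a
stronger closure property.

\begin{definition}
A {\sl minor} of a pattern is a program obtained from it by any sequence of
the following operations:
\begin{itemize}
\item deleting a rule;
\item deleting an atom from a head that has at least two atoms;
\item merging two atoms, that is, replacing one by the other everywhere;
\item adding a fact $a\ar$ for an atom $a$ of the program.
\end{itemize}
A family $\C$ is {\sl minor-closed} if $\Prog(\C)$ contains all minors of all
members of $\C$. It is {\sl bounded} if there is a bound on the number of atoms
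in its members.
\end{definition}

Every minor-closed family is hereditary. The family $\ND$ is minor-closed, and
so are the families defined by the numerical bounds mentioned in
Section~\ref{sec:patterns}.

\begin{thm}\label{thm:minor}
For any minor-closed family $\C$, the class $\Prog(\C)$ is easy if $\C$ is
bounded or contains no critical pattern. Otherwise, it is hard.
\end{thm}

\subsection{Unavoidable Patterns}

For $n\ge1$, we define two programs over the atoms $c,a_1,\dots,a_n$:
\[
\begin{array}{lll@{\qquad}l}
  S_n:\quad & c\ar a_j\qquad & a_j\ar c & (1\le j\le n),\\[2pt]
  T_n:\quad & c\ar a_j\qquad & a_j\ar c,a_1,\dots,a_{j-1} & (1\le j\le n).
\end{array}
\]
Both are patterns. A proper subset that contains $c$ has a witness $c\ar a_j$.
A nonempty subset that omits $c$ has as a witness the rule for its member with
the least index.

\begin{prop}\label{prop:ramsey}
Any minor-closed family that is not bounded contains $S_n$ for all $n$, or
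contains $T_n$ for all~$n$.
\end{prop}

\begin{proof}
Since $S_n\subseteq S_{n+1}$ and $T_n\subseteq T_{n+1}$, it suffices to show
that, for each $n\ge2$, every pattern with sufficiently many atoms has a
renaming of $S_n$ or $T_n$ as a minor.

Take such a pattern, and delete all but one atom from each head. Every witness
remains a witness, so the result is a pattern $Q\in\ND$ with the same atoms.
List these atoms as in Proposition~\ref{prop:basic}~(a). For every atom $w$
but the first, choose a rule $w\ar B(w)$ of $Q$ whose body is nonempty and
consists of earlier atoms. By Proposition~\ref{prop:basic}~(b), we can also
choose a rule $g(w)\ar w$ of $Q$ with $g(w)\ne w$.

Disregard the first atom, and color each pair $w,w'$ of atoms, where $w$ is the
earlier one, by the truth values of the three statements
\[
  w\in B(w')\ ,\qquad g(w)=w'\ ,\qquad g(w')=w\ .
\]
By Ramsey's theorem, there are atoms $b_0,b_1,\dots,b_n$, in this order, all
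of whose pairs have the same color. Since $g$ is a function and $n\ge2$, the
last two statements are false for these pairs.

Keep only the rules $b_j\ar B(b_j)$ and $g(b_j)\ar b_j$ for $1\le j\le n$, and
merge all atoms other than $b_1,\dots,b_n$ into one atom $c$. The rules of the
second kind become $c\ar b_j$. If the first statement is false for our pairs,
then the rules of the first kind become $b_j\ar c$. If it is true, then they
become $b_j\ar c,b_1,\dots,b_{j-1}$, where $c$ is present because
$b_0\in B(b_j)$.
\end{proof}

\subsection{Hardness from Large Patterns}

Let $O_1,\dots,O_m$ be disjoint nonempty sets of atoms, and let $h$ be a
further atom. Assume that a symmetric and irreflexive {\sl conflict} relation
on $O_1\cup\dots\cup O_m$ is given, and write $K(o)$ for the set of atoms in
conflict with $o$. We define two cores, $\Gamma_S$ and $\Gamma_T$. Both consist
of the rules
\begin{align}
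  h&\ar O_j,\ F_j &&\text{for $1\le j\le m$} \label{m1}\\
  o&\ar h,\ K(o),\ M_j &&\text{for $1\le j\le m$ and $o\in O_j$} \label{m2}\\
  o\ ;\ o'&\ar &&\text{for $o'\in K(o)$,} \label{m3}
\end{align}
where $M_j=\emptyset$ in $\Gamma_S$, and $M_j=O_1\cup\dots\cup O_{j-1}$
in~$\Gamma_T$.

\begin{prop}\label{prop:star}
Let $(\Gamma,P)$ be $(\Gamma_S,S_m)$ or $(\Gamma_T,T_m)$.
\begin{itemize}
\item[(a)] Every pattern of $\Gamma$ is obtained from $D$ or from a pattern of
  $P$ by renaming atoms and adding one-atom facts.
\item[(b)] There is a nonempty $\sigma$-closed set iff some conflict-free set
  meets $O_j$ for all $j$ that are open under~$\sigma$.
\end{itemize}
\end{prop}

\begin{proof}
For (a), let $Y$ be a non-singleton elementary loop of $\Gamma$.

\medskip\noindent
{\sl Case 1:} $Y$ contains conflicting atoms $o$ and $o'$. Each of them occurs
in the body of the rule~(\ref{m2}) for the other, so $\{o,o'\}$ is not outbound
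in $Y$. Hence $Y=\{o,o'\}$. The projection consists of $o\ar o'$, of
$o'\ar o$, of $o;o'\ar$, and possibly of one-atom facts that come from other
rules~(\ref{m3}).

\medskip\noindent
{\sl Case 2:} $Y$ is conflict-free. Then $K(o)\cap Y=\emptyset$ for all
$o\in Y\setminus\{h\}$. Hence a body of $\Gamma|Y$ that meets $O_j$ contains
all of $O_j\cap Y$. By Proposition~\ref{prop:basic}~(b), it follows that
$|O_j\cap Y|\le1$ for all $j$. Rename $h$ as $c$, and the member of
$O_j\cap Y$, if there is one, as $a_j$. Let $Y'$ be the image of $Y$. The
projections of (\ref{m1}) and~(\ref{m2}) become exactly the rules of $P|Y'$,
and the projections of~(\ref{m3}) are one-atom facts. Since facts are never
witnesses, $Y'$ is an elementary loop of~$P$.

\medskip
For (b), if a conflict-free set meets $O_j$ for all open $j$, then adding $h$
to it gives a $\sigma$-closed set. Conversely, let $U$ be nonempty and
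$\sigma$-closed. By~(\ref{m3}), $U$ is conflict-free. If $h\notin U$, take
$o\in U\cap O_j$ with $j$ least. The body of the rule~(\ref{m2}) for $o$ is
disjoint from $U$, a contradiction. So $h\in U$, and by~(\ref{m1}), $U$ meets
$O_j$ for all open~$j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
If $\C$ contains no critical pattern, then Theorem~\ref{thm:shift} applies. If
its members have at most $k$ atoms, where $k\ge1$, then, by (E1) and (E2), it
suffices to test the subsets of a model with at most $k$ atoms for
unfoundedness.

Otherwise, take a critical pattern $P\in\C$ and an atom $p$ of one of its
disjunctive facts. Keep only this fact, a witness for $\{p\}$, and a witness
for $\At(P)\setminus\{p\}$. Merging all atoms other than $p$ yields a renaming
of $D$, so $D\in\C$. By Proposition~\ref{prop:ramsey}, $\C$ contains all $S_n$
or all $T_n$. Accordingly, let $\Gamma$ be $\Gamma_S$ or $\Gamma_T$, where
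$O_j=\{o_{j,\ell}\mid\ell\in L_j\}$ and two atoms are in conflict iff their
literals are complementary. By Proposition~\ref{prop:star}, $\Gamma$ belongs to
$\Prog(\C)$ and encodes $\varphi$. Hence $\Prog(\C)$ is hard.
\end{proof}

\subsection{Limits of the Bounded Case}

The algorithm for bounded families runs in time $\|\Pi\|^{O(k)}$, where
$\|\Pi\|$ is the size of the program. The construction above shows that this
is essentially optimal under the Exponential Time Hypothesis (ETH).

\begin{cor}\label{cor:eth}
Unless ETH fails, there is no algorithm that checks stability in time
$f(k)\cdot\|\Pi\|^{o(k)}$, with $f$ computable, when given a program $\Pi$ and
a bound $k$ on the sizes of its elementary loops.
\end{cor}

\begin{proof}
Unless ETH fails, the existence of an $m$-clique in a graph with $n$ vertices
cannot be decided in time $f(m)\cdot n^{o(m)}$ \citep{chkx06}. Given a graph
and $m\le n$, let $O_1,\dots,O_m$ be copies of the vertex set. Let atoms from
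different copies be in conflict iff the corresponding vertices are equal or
not adjacent. Take no $x$-variables, so that every $F_j$ is empty. The program
$\Gamma_S^+$ has size polynomial in $n$. By Propositions~\ref{prop:core}
and~\ref{prop:star}, its elementary loops have at most $m+1$ atoms, and $N$ is
a stable model iff the graph has no $m$-clique.
\end{proof}

Finally, we show that ``minor-closed'' cannot be replaced by ``hereditary'' in
Theorem~\ref{thm:minor}, unless ${\sf P}={\sf NP}$.

\begin{prop}\label{prop:example}
There is a hereditary family $\C$ that contains $D$ and is not bounded, such
that $\Prog(\C)$ is easy.
\end{prop}

\begin{proof}
Call a pattern {\sl covered} if it has a rule with a nonempty body whose head
omits at most one atom of the pattern. Let $\C$ consist of the patterns $P$
such that all patterns of all subsets of $P$ are covered. Facts are irrelevant
both to being an elementary loop and to being covered, and every other rule in
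a pattern of a simplification of $P$ is a projection of a rule of $P$. Hence
$\C$ is hereditary. It contains $D$, because every pattern with two atoms is
covered.

Exchanging heads and bodies in $T_n$ gives the pattern
\[
  a_j\ar c\qquad\qquad c\ ;\ a_1\ ;\ \dots\ ;\ a_{j-1}\ar a_j
  \qquad\qquad(1\le j\le n).
\]
Let $Y$ be a non-singleton elementary loop of a subset $Q$ of this pattern, and
let $j$ be the greatest index with $a_j\in Y$. By
Proposition~\ref{prop:basic}~(b), $Q$ contains the only rule that has $a_j$ in
its body. The head of this rule includes $Y\setminus\{a_j\}$, so $Q|Y$ is
covered. Thus $\C$ is not bounded.

Now let $\Pi\in\Prog(\C)$, and let $Y$ be a minimal nonempty unfounded subset
of $X\subseteq\At(\Pi)$ with $|Y|\ge2$. By (E2), $\Pi_{X,Y}|Y$ is a pattern. It
is a subset of $\Pi|Y\in\C$, so it is covered. The rules of $\Pi_{X,Y}$ satisfy
$A\cap X=A\cap Y$. Hence $Y=(A\cap X)\cup\{a\}$ for some head $A$ of $\Pi$ and
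some $a\in X$. Together with the singletons, this leaves polynomially many
sets to be tested for unfoundedness.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Among hereditary conditions on the patterns of a program, the HEF condition is
nearly optimal. It can be weakened to the absence of critical patterns, and
shifting remains sound. Any hereditary extension of the HEF class that admits
a critical pattern has the full complexity of disjunctive programs. Unless
${\sf P}={\sf NP}$, such an extension is therefore easy only if it is handled
by shifting. Among minor-closed families, a bound on the size of elementary
loops provides the only other easy case.

Theorem~\ref{thm:main} does not apply to families that are not hereditary. Its
proof shortens a disjunctive fact only to obtain one with two atoms, so this
closure operation is not needed for patterns whose heads have at most two
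atoms. A simple case that we leave open is the family obtained by adding to
$\ND$ the renamings of
\[
  p\ar q\qquad\quad q\ar r\qquad\quad r\ar p\qquad\quad
  p\ ;\ q\ ;\ r\ar\ .
\]
Shifting fails for this pattern, but no elementary loop of a program in the
resulting class meets a head in exactly two atoms. We do not know whether this
class is easy.

\end{document}
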